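# How large can the subdomains be in two-level additive Schwarz for indefinite Helmholtz problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for the two-level additive Schwarz preconditioner for the Helmholtz equation, including the one for the $\Delta_k$-GenEO coarse space, assume that the subdomain diameter $H$ and the wavenumber $k$ satisfy $H\lesssim k^{-1}$. We study how far this can be relaxed when the global and local problems have Dirichlet conditions. The limit is set by the smallest eigenvalue $\nu_1$ of a positive definite problem that couples all subdomains. For $k^2\le(1-\varepsilon)\nu_1$, GMRES is robust for arbitrary coefficients and every coarse space satisfying two standard hypotheses. At $k^2=\nu_1$ the method breaks down if the coarse space is the full finite element space, which is the only choice the $\Delta_k$-GenEO theorem admits for $k\ge1$.

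For the full coarse space, constant coefficients and sufficiently fine meshes, we prove lower bounds on the worst-case iteration count. On slabs and boxes with fixed relative overlap, robustness is lost at a sharp value of $k$ times the subdomain width, while the local problems are still coercive. For boxes this loss also occurs with stable, fine polynomial coarse spaces. On vertex patches, every sufficiently large value of $kH$ forces at least $c\max\{H^{-1},k^{1/2}\}$ iterations. With non-uniform overlap the count reaches order $k^d$, the largest possible on average over $k$ for uniformly coercive local problems.

## 1. Introduction

We consider iterative solvers for finite element discretisations of
$$
-\nabla\cdot(A\nabla u)-k^2u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{1.1}
$$
where $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz polytope and $k$ is large.

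**Domain decomposition and coarse spaces.** The two-level additive Schwarz preconditioner is the sum of a Galerkin coarse solve and of Dirichlet solves on overlapping subdomains. Its analysis for indefinite problems goes back to Cai and Widlund [5]. Dolean, Fry and Langer [7], improving on [4], proved that GMRES is robust with their $\Delta_k$-GenEO coarse space if
$$
H\lesssim k^{-1},\qquad (1+C_{\rm stab})^2k^2\lesssim\tau. \tag{1.2}
$$
Here $\tau$ is the eigenvalue threshold and $C_{\rm stab}$ is the stability constant of (1.1).

The first condition, with a small constant, remains in the most recent theorems on the additive method, by Chaumont-Frelet et al. [6] and by Graham and Spence [12]. In [6] it is attributed to the solvability of the local problems, and [7] observes that it can be relaxed in practice. One might therefore expect that a good enough coarse space makes it unnecessary away from local resonances. We show that this is false.

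**Spurious resonances.** On low frequencies a good coarse solve contributes the identity to the preconditioned operator. Coercive local solves contribute a negative amount, because the Helmholtz form is negative there. As $k$ grows, the two contributions cancel. For the full coarse space this happens exactly at the eigenvalues $\nu_j$ of a symmetric positive definite (SPD) problem, which we call *spurious resonances*.

**Relation to other work.** The failure of the one-level Schwarz iteration with Dirichlet transmission conditions is well known; see [9] and the Fourier analysis on strips in [11]. The link between its convergence factor and the eigenvalues of additive Schwarz appears in [8]. Our one-dimensional calculations are of this kind, and the product space that we use is standard in the SPD theory [14].

Galkowski and Spence [10] allow subdomains of any size, but for a hybrid preconditioner. That preconditioner is exact for the full coarse space, so our results separate the additive method from the hybrid one. We know of no earlier lower bound showing that the additive method needs the first condition in (1.2).

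**Contributions.** The lower bounds below are for $A=I$ on the unit cube, sufficiently fine meshes and worst-case right-hand sides. Unless stated otherwise they use the full coarse space, which the hypothesis on $\tau$ in [7] enforces (Lemma 2.3).

- For every coefficient and decomposition, standard coarse-space hypotheses give robustness for $k^2\le(1-\varepsilon)\nu_1$. No larger number can replace $\nu_1$ (Theorem 3.1).
- For slabs and boxes with fixed relative overlap, we find the threshold between bounded and polynomially growing iteration counts. For boxes, robustness is also lost with stable polynomial coarse spaces of mesh width $o(k^{-1})$ (Theorem 3.2).
- For vertex patches, $H\lesssim k^{-1}$ is necessary (Theorem 3.3).
- For uniformly coercive local problems, the largest possible mean iteration count is of order $k^d$ (Theorem 3.4).

Section 2 fixes the setting. Section 3 states the results and develops the tools, and Section 4 contains the proofs.

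## 2. Functional framework and discretisation

**Assumption 2.1 (Ellipticity).** The matrix field $A$ is measurable, bounded and symmetric, and $A\ge I$.

We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2$, and set
$$
a(u,v)=(A\nabla u,\nabla v),\qquad b(u,v)=a(u,v)-k^2(u,v),\qquad \|u\|^2=a(u,u)+k^2\|u\|_0^2 .
$$
Then $|b(u,v)|\le\|u\|\|v\|$. For any form we abbreviate $b(u)=b(u,u)$. Let $V^h\subset H_0^1(\Omega)$ be a Lagrange finite element space of fixed degree on a shape-regular simplicial mesh of width $h$.

### 2.1 Domain decomposition framework

Let $\Omega_1,\dots,\Omega_N$ be open sets that cover $\Omega$ and are resolved by the mesh, with each element lying in at most $\Lambda$ of them. Let $V_i=V^h\cap H_0^1(\Omega_i)$, with functions extended by zero, and let $V_0\subseteq V^h$ be a coarse space. Whenever these problems are uniquely solvable, define $T_i:V^h\to V_i$ by
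$$
b(T_iu,v)=b(u,v)\qquad\text{for all }v\in V_i,\quad i=0,\dots,N.
$$
The preconditioned operator is
$$
T=T_0+S,\qquad S=\sum_{i=1}^NT_i .
$$
As in [7], GMRES minimises the preconditioned residual in the norm $\|\cdot\|$. Its worst-case reduction and iteration count are
$$
\Psi_m(T)=\sup_{r\ne0}\ \min_{\deg p\le m,\ p(0)=1}\frac{\|p(T)r\|}{\|r\|},\qquad \operatorname{It}(T)=\inf\{m:\Psi_m(T)\le\tfrac12\}.
$$
Restarting shows that $\Psi_{jm}\le\Psi_m^j$.

### 2.2 The coarse space

**Assumption 2.2 (Coarse space).** There are $\beta,C_{\rm sd}>0$ such that:

- **(C1)** $b(w)\ge\beta\|w\|^2$ for all $w\in W:=\{w\in V^h:b(w,v)=0\text{ for all }v\in V_0\}$;
- **(C2)** every $v\in V^h$ can be written as $\sum_{i=0}^Nz_i$ with $z_i\in V_i$ and $\sum_{i=0}^N\|z_i\|^2\le C_{\rm sd}\|v\|^2$.

Condition (C1) follows from the Schatz-type estimate $k\|w\|_0\le\frac12\|w\|$ on $W$, on which [7, 12] rely. It implies that $T_0$ is well defined and that $\|I-T_0\|\le1/\beta$.

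The *full coarse space* $V_0=V^h$ satisfies Assumption 2.2 with $\beta=C_{\rm sd}=1$ whenever the discrete problem is uniquely solvable. In that case $T=I+S$.

**Lemma 2.3 (The space selected by (1.2)).** For $k\ge1$, the hypothesis on $\tau$ in [7, Theorem 3.1] implies that the $\Delta_k$-GenEO coarse space equals $V^h$.

*Proof.* The hypothesis is $8\Lambda(2+3\Lambda^2/\tau)(1+C_{\rm stab})k\tau^{-1/2}<1$, so $\tau>\Lambda^2$. By [7, Lemma 3.6], $\operatorname{dist}(v,V_0)^2\le\Lambda^2\tau^{-1}\|v\|^2$ for every $v\in V^h$. Hence any $v$ orthogonal to $V_0$ vanishes. ∎

### 2.3 Spurious resonances

On $\mathbf V=V_1\times\dots\times V_N$ define $E\mathbf v=\sum_iv_i$ and the SPD forms
$$
\hat a(\mathbf v,\mathbf w)=\sum_ia(v_i,w_i)+a(E\mathbf v,E\mathbf w),\qquad
\hat m(\mathbf v,\mathbf w)=\sum_i(v_i,w_i)+(E\mathbf v,E\mathbf w).
$$

**Definition 2.4.** The *spurious resonances* $\nu_1\le\nu_2\le\cdots$ are the eigenvalues of $\hat a$ relative to $\hat m$.

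Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $a$ relative to $(\cdot,\cdot)$ on the spaces $V_1,\dots,V_N$, listed together. The min–max principle and $\hat m(\mathbf v)\le(1+\Lambda)\sum_i\|v_i\|_0^2$ give the first inequality in
$$
\nu_j\ge\frac{\mu_j}{1+\Lambda},\qquad \nu_1\le\mu_1 . \tag{2.1}
$$
The second follows by taking $\mathbf v$ with one non-zero component.

Set $\hat b=\hat a-k^2\hat m$, $\langle\mathbf v,\mathbf w\rangle=\sum_ib(v_i,w_i)$, $\mathcal Ru=(T_iu)_{i=1}^N$ and $G=\mathcal RE$. Then
$$
S=E\mathcal R,\qquad \langle\mathcal Ru,\mathbf w\rangle=b(u,E\mathbf w),\qquad \langle(I+G)\mathbf v,\mathbf w\rangle=\hat b(\mathbf v,\mathbf w). \tag{2.2}
$$
If $k^2\le(1-\varepsilon)\mu_1$, then $b(v)\ge\varepsilon a(v)\ge\frac\varepsilon2\|v\|^2$ on each $V_i$, $i\ge1$. In that case $\langle\cdot,\cdot\rangle$ is an inner product, with norm $|\cdot|$, in which $G$ is self-adjoint. The overlap bound and (2.2) then give
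$$
\|E\mathbf v\|^2\le\frac{2\Lambda}\varepsilon|\mathbf v|^2,\qquad |\mathcal Ru|^2\le\frac{2\Lambda}\varepsilon\|u\|^2 . \tag{2.3}
$$

### 2.4 Model decompositions

Let $\Omega=(0,1)^d$ and $A=I$. Fix a relative overlap $\rho\in(0,1]$ and put $L=(1+\rho)/2$. For $n\ge2$ let
$$
I_i=\Big(\frac{i-L}n,\frac{i+L}n\Big)\cap(0,1),\qquad i=0,\dots,n.
$$
The subdomains are the sets $I_{i_1}\times\dots\times I_{i_q}\times(0,1)^{d-q}$. They are *slabs* if $q=1$ and *boxes* if $q=d$. Boxes with $\rho=1$ are the *vertex patches* of a Cartesian grid, and have $H=2\sqrt d/n$.

We write $\kappa=k/n$. The local problems are coercive for
$$
\kappa<\kappa_{\rm loc}:=\frac{\pi\sqrt q}{1+\rho}.
$$
We call $k$ *non-resonant* if $k^2$ is not a Dirichlet eigenvalue of $-\Delta$ on $\Omega$ or on a subdomain.

Let $Q=(-L,L)^q$ and $Y=(0,1)^q$. For $v\in H_0^1(Q;\mathbb C)$ and $\theta\in\mathbb R^q$, set $\Pi_\theta v=\sum_{\alpha\in\mathbb Z^q}e^{\mathrm i\theta\cdot\alpha}v(\cdot-\alpha)$. Define
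$$
\kappa_*^2=\inf_{\theta}\ \inf_{v\ne0}\ \frac{\int_Q|\nabla v|^2+\int_Y|\nabla\Pi_\theta v|^2}{\int_Q|v|^2+\int_Y|\Pi_\theta v|^2}. \tag{2.4}
$$
Lemma 3.10 shows that $0<\kappa_*<\kappa_{\rm loc}$.

## 3. Statement of the main results and theoretical tools

**Theorem 3.1 (Robustness up to the first spurious resonance).** Let Assumption 2.1 hold.

(i) If Assumption 2.2 holds and $k^2\le(1-\varepsilon)\nu_1$ with $\varepsilon\in(0,1)$, then $\Psi_m(T)\le C\vartheta^m$ for all $m$. The constants $C$ and $\vartheta<1$ depend only on $\varepsilon,\Lambda,\beta,C_{\rm sd}$.

(ii) If $V_0=V^h$ and $T$ is defined, then $T$ is singular if and only if $k^2$ is a spurious resonance.

Since $\mu_1\ge\pi^2/H^2$, part (i) applies whenever $Hk\le\pi\sqrt{(1-\varepsilon)/(1+\Lambda)}$. For comparison, [7] requires $Hk<1/(12\sqrt2\,\Lambda)$.

**Theorem 3.2 (The threshold for slabs and boxes).** In the setting of Section 2.4, fix $\rho$ and $\kappa$, and let $k=\kappa n$.

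(i) If $\kappa<\kappa_*$ and Assumption 2.2 holds with fixed constants, then $\operatorname{It}(T)$ is bounded independently of $n$ and $h$.

In the remaining parts, $n$ is sufficiently large, $k$ is non-resonant and $h<h_0(n)$. The constants $c,\gamma>0$ are independent of $n$ and $h$.

(ii) For slabs, $\kappa_*$ is the smallest positive solution of
$$
\tan\frac{\kappa_*}2\,\tan\frac{\rho\kappa_*}2=\frac13 . \tag{3.1}
$$
If $\kappa>\kappa_*$ and $V_0=V^h$, then $\operatorname{It}(T)\ge ck^{3/2}$.

(iii) For boxes, if $\kappa_*<\kappa<\kappa_{\rm loc}$ and $V_0=V^h$, then $\operatorname{It}(T)\ge ck$.

(iv) For boxes, let $\kappa_*<\kappa<\kappa_{\rm loc}$. Let $V_0$ be any coarse space that satisfies (C1) and contains the piecewise linear functions in $H_0^1(\Omega)$ on a shape-regular mesh of width $H_0$. Then
$$
\operatorname{It}(T)\ge c\min\{k^{1/2},(kH_0)^{-\gamma}\}.
$$
The constants depend on $V_0$ only through $\beta$ and the shape regularity.

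Table 1 gives the values for $\rho=1$. The bounds for squares are proved in Lemma 3.10.

| | robustness is lost at $\kappa_*$ | local coercivity holds up to $\kappa_{\rm loc}$ |
|---|---|---|
| slabs | $\pi/3$ | $\pi/2$ |
| squares ($d=2$) | between $0.99$ and $1.36$ | $\pi/\sqrt2\approx2.22$ |

*Table 1: Thresholds for $\kappa=k/n$ when $\rho=1$. For squares, [7] requires $\kappa<1/192$.*

**Theorem 3.3 (Necessity of $H\lesssim k^{-1}$).** There are absolute constants $c,\kappa_1>0$ such that the following holds for vertex patches and $V_0=V^h$. For every $n\ge20$, every non-resonant $k\ge\kappa_1n$ and all $h<h_0(n,k)$,
$$
\operatorname{It}(T)\ge c\max\{n,k^{1/2}\}.
$$

By Lemma 2.3, the first condition in (1.2) therefore cannot be replaced by $H\lesssim\omega(k)/k$ for any $\omega(k)\to\infty$, however large $\tau$ is required to be.

**Theorem 3.4 (Worst-case growth).** Let $V_0=V^h$.

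(i) For any coefficient satisfying Assumption 2.1, any mesh and any decomposition, if $K^2\le(1-\varepsilon)\mu_1$, then
$$
\frac1K\int_0^K\operatorname{It}(T)\,dk\le C(\varepsilon,\Lambda)\,(1+|\Omega|K^d).
$$

(ii) Let $\Omega=(0,1)^d$ and $A=I$. There are $c,\kappa_0>0$ with the following property. For every $n\ge2$ and $K=\kappa_0n$, there are arbitrarily fine meshes and decompositions with $N=2n^d$, $\Lambda\le2^d$, $H\le\sqrt d/n$ and $K^2\le0.9\mu_1$ such that
$$
\operatorname{It}(T)\ge cK^d
$$
for every $k\in[(1-c)K,K]$ at which $T$ is defined.

**Remark 3.5 (Proper coarse spaces).** Suppose that $m$ steps of GMRES for $I+S$ fail to halve a residual $r$. Take any coarse space satisfying Assumption 2.2 and add the $m$ vectors $(I+S)^jr$, $0\le j<m$. The assumption still holds with the same constants, and now $T^jr=(I+S)^jr$ for $j\le m$. So the lower bounds for $V_0=V^h$ also hold for these enlarged spaces.

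**Roadmap of the estimates.** Call a set *$g$-dense* in an interval if every point of the interval is within $g$ of the set. Section 3.1 turns a dense set of eigenvalues around $0$ into a lower bound for GMRES. Section 3.2 extends this to proper coarse spaces, and Section 3.3 constructs the eigenvalues.

### 3.1 From eigenvalues to iteration counts

The next lemma combines a sampling inequality, of the kind studied in [17], with the duality behind worst-case GMRES for normal matrices [13].

**Lemma 3.6 (Stagnation).** Let $T$ be an operator on a real Hilbert space with orthonormal eigenvectors $u_x$, $Tu_x=xu_x$, for $x$ in a finite set $\Sigma$ that is $g$-dense in $[-c,c]$. If $1\le m\le c/(40g)$, there is $r$ such that $r,Tr,\dots,T^mr$ are linearly independent and
$$
\|p(T)r\|^2\ge\tfrac12\|r\|^2\qquad\text{whenever }\deg p\le m,\ p(0)=1.
$$

*Proof.* Scale so that $c=1$. For $p\ne0$ of degree at most $m$, let $F(x)=p(x)(1-x^2)^m$, and let $|F|$ attain its maximum $M$ over $[-1,1]$ at $x_0$.

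On $[-\frac12,\frac12]$ we have $|p|\le(4/3)^mM$. The extremal property of Chebyshev polynomials gives $|p(x_0)|\le(16/3)^mM$, so $1-x_0^2\ge3/16$. Hence $\sqrt{1-x^2}>1/3$ for $|x-x_0|\le g\le1/40$, and Bernstein's inequality gives $|F'(x)|\le9mM$ there. It follows that
$$
\max_\Sigma|p|\ge(1-9mg)M\ge\tfrac34|p(0)|.
$$

By the Hahn–Banach theorem there are numbers $c_x$ with $\sum|c_x|\le4/3$ and $p(0)=\sum c_xp(x)$ for all such $p$. Put
$$
r=\sum_{x\in\Sigma}\Big(|c_x|+\frac1{6\,\#\Sigma}\Big)^{1/2}u_x .
$$
Then $\|r\|^2\le3/2$. If $p(0)=1$, Cauchy–Schwarz gives $1\le\frac43\sum|c_x|p(x)^2\le\frac43\|p(T)r\|^2$. Linear independence holds because all coefficients of $r$ are non-zero and $\#\Sigma\ge1/g>m$. ∎

For a fixed family of rectangular subdomains, let $S^\infty$ be the analogue of $S$ on $H_0^1(\Omega)$, with $V_i$ replaced by $H_0^1(\Omega_i)$.

**Lemma 3.7 (Passage to finite elements).** Consider a compact set of positive wavenumbers containing no local resonance. Suppose that $I+S^\infty$ satisfies the hypothesis of Lemma 3.6 on this set, with fixed $c$ and $g$. Let the meshes resolve the $\Omega_i$, and let $V_i$ be the local space on $\Omega_i$ or on its extension by one layer of elements. Then $\operatorname{It}(I+S)\ge c/(40g)$ on the whole set, for all sufficiently small $h$.

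*Proof.* Every element of $H_0^1(\Omega_i)$ is a strong limit of elements of $V_i$ as $h\to0$. Every weak limit of elements of $V_i$ vanishes outside $\Omega_i$, and so lies in $H_0^1(\Omega_i)$. Therefore the $a$-orthogonal projections $P_i^h$ onto $V_i$ converge strongly to the projection $P_i$ onto $H_0^1(\Omega_i)$.

Define the compact operator $\mathcal K$ by $a(\mathcal Ku,v)=(u,v)$. Then
$$
T_i=(I-k^2P_i^h\mathcal K)^{-1}P_i^h(I-k^2\mathcal K),
$$
and $P_i^h\mathcal K\to P_i\mathcal K$ in norm. Thus $S$ at wavenumber $k'$ converges strongly to $S^\infty$ at $k$ as $(h,k')\to(0,k)$.

Let $m=\lfloor c/(40g)\rfloor$; we may assume $m\ge1$. Take $r$ from Lemma 3.6 and $r^h\in V^h$ with $r^h\to r$. The Gram matrices of $((I+S)^jr^h)_{j=0}^m$ converge to a non-singular limit, so the minimal residuals converge. Hence $\Psi_m(I+S)>1/2$ for $(h,k')$ near $(0,k)$. Compactness completes the proof. ∎

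### 3.2 Persistence for proper coarse spaces

**Proposition 3.8.** Let $k^2\le(1-\varepsilon)\mu_1$ and let (C1) hold. Let $\mathbf V_-$ be the span of the eigenvectors of $I+G$ with negative eigenvalues. Suppose that the spectrum of $I+G$ is $g$-dense in $[-c,0]$, where $0<c\le1$, and that
$$
\operatorname{dist}(E\mathbf v,V_0)\le\eta|\mathbf v|\qquad\text{for all }\mathbf v\in\mathbf V_-.
$$
Then $\operatorname{It}(T)\ge c'(g+\eta)^{-1/2}$, where $c'>0$ depends only on $c,\varepsilon,\Lambda,\beta$.

*Proof.* Let $\zeta=g+\eta/\beta$. We may assume $28\zeta\le c$, since $\operatorname{It}(T)\ge1$. Put $P=I-T_0$ and $\mathcal E(\mathbf v,\mathbf w)=b(PE\mathbf v,PE\mathbf w)$. By (C1) this form is non-negative, and $\mathcal E(\mathbf v)\le\zeta^2|\mathbf v|^2$ on $\mathbf V_-$. For $s>0$ define
$$
F_s=s\langle\cdot,\cdot\rangle+\hat b+s^{-1}\mathcal E .
$$

*Step 1 (Degenerate values of $s$).* Let $\mathcal N(s)$ count the eigenvalues of $I+G$ below $-s$. For $s\ge\zeta$, the number of negative directions of $F_s$ lies between $\mathcal N(s+\zeta)$ and $\mathcal N(s)$. If $2\zeta\le s\le c-5\zeta$, density gives $\mathcal N(s+\zeta)>\mathcal N(s+5\zeta)$. So the inertia changes, and $F_{s'}$ is degenerate for some $s'\in[s,s+5\zeta]$.

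*Step 2 (Eigenvectors of $T$).* Let $s\in[2\zeta,c]$, and let $\mathbf v$ lie in the kernel of $F_s$ with $|\mathbf v|=1$. Set $v=E\mathbf v$ and
$$
u=-\frac{v+s^{-1}Pv}{1+s}=-\frac{T_0v}{1+s}-\frac{Pv}s .
$$
The equation $F_s(\mathbf v,\mathbf w)=0$ reads $b(u,E\mathbf w)=\langle\mathbf v,\mathbf w\rangle$. Hence $\mathcal Ru=\mathbf v$ and $Su=v$. Since $(T_0+s)u=-v$, we obtain $Tu=-su$. Moreover,
$$
b(u)=-\frac{1-s^{-2}\mathcal E(\mathbf v)}{1+s}.
$$

Split $\mathbf v=\mathbf v_-+\mathbf v_+$ along $\mathbf V_-$ and its orthogonal complement. Then $0=F_s(\mathbf v,\mathbf v_+)\ge s^{-1}\mathcal E(\mathbf v,\mathbf v_+)$, so $\mathcal E(\mathbf v)\le\mathcal E(\mathbf v,\mathbf v_-)$. By Cauchy–Schwarz, $\mathcal E(\mathbf v)\le\mathcal E(\mathbf v_-)\le\zeta^2$. Consequently $b(u)\le-3/8$, and (2.3) and (C1) give $\|u\|\le C$.

*Step 3 (A stagnating residual).* Steps 1 and 2 give a finite set $\Sigma\subset[-c,0)$ of eigenvalues of $T$ that is $7\zeta$-dense in $[-c,0]$, with eigenvectors $u_x$ as above. These are $b$-orthogonal because $T$ is symmetric with respect to $b$.

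Let $m=\lfloor(c/(28\zeta))^{1/2}\rfloor$. Markov's inequality gives $|p(0)|\le2\max_\Sigma|p|$ for $\deg p\le m$. Hence $p(0)=\sum c_xp(x)$ with $\sum|c_x|\le2$. For signs $\epsilon_x=\pm1$ put
$$
r=\sum\epsilon_x|c_x|^{1/2}u_x,\qquad y=\sum\epsilon_x\operatorname{sgn}(c_x)|c_x|^{1/2}\frac{u_x}{b(u_x)} .
$$
Then $b(p(T)r,y)=p(0)$. Averaging over the signs shows that $\|r\|^2+\|y\|^2\le C$ for some choice. Thus $\Psi_m(T)\ge(\|r\|\|y\|)^{-1}\ge1/C$. Fix $j$ with $2^{-j}<1/C$. Restarting then shows that $\operatorname{It}(T)>m/j$. ∎

### 3.3 Bloch waves

For the model decompositions we rescale lengths by $n$. The domain becomes $(0,n)^d$ and the wavenumber becomes $\kappa$.

We reduce the dimension by separating variables. Let $J\times D$ be a rectangular subdomain, with $J$ an interval. Let $\chi(x_2,\dots,x_d)$ satisfy $-\Delta\chi=(\kappa^2-\xi^2)\chi$ and vanish on $\partial D$. Integration by parts in $D$ shows that the continuous local solves satisfy
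$$
T_{J\times D}(f\otimes\chi)=(T_J^\xi f)\otimes(\chi1_D), \tag{3.2}
$$
where $T_J^\xi$ is the one-dimensional local solve at wavenumber $\xi$.

In the rest of this subsection we work in $\mathbb R^q$, with sesquilinear forms, at a wavenumber $\xi>0$ that is not a resonance of $Q$. Define $G_\theta$ on $H_0^1(Q;\mathbb C)$ by
$$
b(G_\theta v,w)=b(\Pi_\theta v,w)=b_Y(\Pi_\theta v,\Pi_\theta w)\qquad\text{for all }w\in H_0^1(Q;\mathbb C). \tag{3.3}
$$
Here $b_Y$ is the form restricted to $Y$. The second equality follows by splitting $\mathbb R^q$ into unit cells.

**Lemma 3.9 (Eigenfunctions on the cube).** Let $\theta=\pi l/n$ with $l\in\{1,\dots,n-1\}^q$. Every real eigenvalue $\lambda\ne1$ of $I+G_\theta$ is an eigenvalue of $I+S^\infty$ on $(0,n)^q$. Real eigenfunctions can be chosen so that, for different $l$, both they and their gradients are orthogonal in $L^2$.

*Proof.* Let $G_\theta v=(\lambda-1)v$ with $v\ne0$. By (3.3), $u=\Pi_\theta v$ is non-zero. Its local solve on $Q+\alpha$ is $(\lambda-1)e^{\mathrm i\theta\cdot\alpha}v(\cdot-\alpha)$, and these sum to $(\lambda-1)u$.

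The sum of the local solves commutes with coordinate reflections, so the same eigenvalue equation holds for
$$
\tilde u(x)=\sum_{\epsilon\in\{\pm1\}^q}\epsilon_1\cdots\epsilon_q\,u(\epsilon_1x_1,\dots,\epsilon_qx_q).
$$
The terms are $2n$-periodic Bloch waves with distinct quasi-momenta. They are therefore orthogonal on the torus $(\mathbb R/2n\mathbb Z)^q$, and $\tilde u\ne0$.

The function $\tilde u$ is odd about every face of $(0,n)^q$. A box $Q+\alpha$ that crosses a face is centred on it. The local solve on that box is thus odd, and it restricts to the Dirichlet solve on the truncated box. A non-zero real or imaginary part of $\tilde u$ is the required eigenfunction. Different $l$ involve disjoint sets of quasi-momenta, which gives orthogonality. ∎

For $\xi<\kappa_{\rm loc}$, the operator $G_\theta$ is self-adjoint in the inner product $b$ and is a compact perturbation of a non-negative operator. Hence
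$$
\lambda(\theta,\xi):=1+\inf_{v\ne0}\frac{b_Y(\Pi_\theta v)}{b(v)}
$$
is an eigenvalue of $I+G_\theta$ whenever it is less than $1$. By (2.4),
$$
\inf_\theta\lambda(\theta,\xi)<0\iff\xi>\kappa_* . \tag{3.4}
$$

**Lemma 3.10 (The threshold).** We have $\kappa_{\rm loc}/\sqrt{1+2^q}\le\kappa_*<\kappa_{\rm loc}$. For $q=2$ and $\rho=1$ we have $\kappa_*^2\le24/13$. On the unit cube, $\nu_1\ge\kappa_*^2n^2$ for every $h$.

*Proof.* The lower bound on $\kappa_*$ follows as in (2.1). For the strict inequality, let $\phi$ be the positive Dirichlet ground state of $Q$. At wavenumber $\kappa_{\rm loc}$ we have $b(\phi)=0$, and Green's formula gives
$$
b_Y(\Pi_0\phi)=\sum_\alpha\int_{\partial Q}\phi(\cdot-\alpha)\,\partial_{\mathbf n}\phi<0 .
$$
So the quotient in (2.4) is below $\kappa_{\rm loc}^2$. For $q=2$ and $\rho=1$, the bilinear hat function $v$ has $\Pi_0v=1$, and the quotient is $(8/3)/(4/9+1)=24/13$.

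For the last claim, extend a tuple $\mathbf v$ to the torus by odd reflection and expand it as
$$
v_\alpha=\sum_{\theta}e^{\mathrm i\theta\cdot\alpha}v^\theta(\cdot-\alpha),\qquad \theta\in\big(\tfrac\pi n\mathbb Z/2\pi\mathbb Z\big)^q. \tag{3.5}
$$
By Parseval's identity, $\hat a(\mathbf v)$ and $\hat m(\mathbf v)$ are $n^q$ times the sums over $\theta$ of the numerator and denominator of (2.4) at $v^\theta$. Hence $\hat a\ge\kappa_*^2\hat m$. For slabs, apply this for fixed $x_2,\dots,x_d$ and integrate. Undoing the rescaling gives the claim. ∎

For $q=1$ put
$$
\sigma_1=\frac{\sin\xi}{\sin2L\xi},\qquad\sigma_2=\frac{\sin\rho\xi}{\sin2L\xi}.
$$

**Lemma 3.11 (One dimension).** Let $q=1$.

(i) The threshold $\kappa_*$ is the smallest positive solution of (3.1).

(ii) For $(\theta,\xi)$ near $(0,\kappa_*)$, the operator $I+G_\theta$ has the eigenvalue
$$
\tilde\lambda(\theta,\xi)=2-\sigma_2\cos\theta-\sqrt{\sigma_1^2-\sigma_2^2\sin^2\theta}.
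$$

(iii) If $\rho=1$ and $\sin2\xi\ne0$, then $I+G_\theta$ has the eigenvalue $2-\cos\theta/\cos\xi$.

*Proof.* Let $\phi_\pm$ be the Dirichlet Green's function of $Q$ with source at $\pm(1-L)$, extended by zero. Then
$$
-\phi_\pm''-\xi^2\phi_\pm=\delta_{\pm(1-L)}-\sigma_1\delta_{\pm L}-\sigma_2\delta_{\mp L}.
$$
Collecting the integer translates of these masses that lie in $Q$ gives
$$
G_\theta\phi_\pm=(1-\sigma_2e^{\pm\mathrm i\theta})\phi_\pm-\sigma_1e^{\mp\mathrm i\theta}\phi_\mp . \tag{3.6}
$$
For $\rho=1$ we have $\phi_+=\phi_-$ and $\sigma_1=\sigma_2=1/(2\cos\xi)$, which proves (iii).

Now let $\xi<\kappa_{\rm loc}$, so that $\sigma_1,\sigma_2>0$. The $2\times2$ matrix in (3.6) has the eigenvalue $\tilde\lambda-1$. At $\theta=0$ it is simple, and its eigenvector corresponds to $\phi_++\phi_-\ne0$. Continuity proves (ii). We also obtain $\lambda(0,\xi)\le2-\sigma_1-\sigma_2$.

Conversely, let $u=\Pi_\theta v$ come from an eigenvalue $\lambda<1$, and let $M$ be the maximum of $|u|$ over the endpoints $\mathbb Z\pm L$. If $M=0$, each local solve reproduces $u$ on its interval, so their sum cannot be $(\lambda-1)u$. Hence $M>0$.

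An endpoint at which $M$ is attained lies in exactly one of the open intervals. There the local solve equals $u$ minus a combination of two endpoint values with weights $\sigma_1,\sigma_2$. Thus $(2-\lambda)M\le(\sigma_1+\sigma_2)M$.

Finally, $\sigma_1+\sigma_2=(1+t)/(1-t)$ with $t=\tan(\xi/2)\tan(\rho\xi/2)$, and $t$ increases from $0$ to $1$ on $(0,\kappa_{\rm loc})$. So $\inf_\theta\lambda(\theta,\xi)=2-\sigma_1-\sigma_2$, which is negative exactly when $t>1/3$. Part (i) follows from (3.4). ∎

## 4. Proof of the main results

### 4.1 Proof of Theorem 3.1

The operator $I+E\mathcal R$ is singular exactly when $I+\mathcal RE$ is. Since the local problems are uniquely solvable, the form $\langle\cdot,\cdot\rangle$ is non-degenerate. By (2.2), $I+G$ is therefore singular exactly when $\hat b$ is degenerate. This proves (ii).

For (i), we bound the resolvent on the negative real axis. By (2.1), (2.3) and (C1), we have $\|T\|\le M_1:=1+1/\beta+2\Lambda/\varepsilon$.

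*Step 1 (An identity).* Let $s\ge0$ and $f=(T+s)u$. Put $u_i=T_iu$ for $i\ge1$, $v=Su$ and $w=u-T_0u\in W$. Then $f=(1+s)u+v-w$. Using $b(u,u_i)=b(u_i)$ and $b(u,w)=b(w)$, we get
$$
b(f,v+w)=(1+s)\sum_{i\ge1}b(u_i)+b(v)+s\,b(w)\ge\hat b(\mathcal Ru).
$$
The hypothesis on $k$ gives $\hat b\ge\varepsilon\hat a\ge\frac\varepsilon2(\hat a+k^2\hat m)$. With $X^2=\sum_{i\ge1}\|u_i\|^2+\|v\|^2$, it follows that
$$
\tfrac\varepsilon2X^2\le\|f\|(X+\|w\|). \tag{4.1}
$$

*Step 2 (The resolvent bound).* Split $w=\sum_{i\ge0}z_i$ as in (C2). Since $(1+s)b(u,z_0)=b(f-v,z_0)$,
$$
\beta\|w\|^2\le b(u,w)=\frac{b(f-v,z_0)}{1+s}+\sum_{i\ge1}b(u_i,z_i)\le C_{\rm sd}^{1/2}(\|f\|+X)\|w\|.
$$
Set $D=1+C_{\rm sd}^{1/2}/\beta$. Then $\|f\|+X+\|w\|\le D(\|f\|+X)$, and (4.1) yields $X\le4D\|f\|/\varepsilon$. Hence
$$
\|u\|\le\|f\|+X+\|w\|\le M_2\|f\|,\qquad M_2=5D^2/\varepsilon .
$$

*Step 3 (The polynomial).* Complexify, and let
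$$
Z=\{z\in\mathbb C:|z|\le M_1+1,\ \operatorname{dist}(z,(-\infty,0])\ge1/(2M_2)\}.
$$
By Neumann series, the spectrum of $T$ lies in the interior of $Z$, and the resolvent has norm at most $2M_2$ on $\partial Z$.

The set $Z$ is compact, has connected complement and omits $0$. Runge's theorem, applied to $1/z$, gives a polynomial $p$ with $p(0)=1$ and $|p|\le1/2$ on $Z$. By symmetry we can take it real. Cauchy's formula gives $\|p(T)^j\|\le C2^{-j}$ for all $j$. Both $C$ and $\deg p$ depend only on $M_1$ and $M_2$, which proves (i). ∎

### 4.2 Proof of Theorem 3.2

Part (i) follows from Theorem 3.1 and Lemma 3.10.

*Part (ii).* Equation (3.1) is Lemma 3.11(i). Apply (3.2) with $\chi=\sin(\pi jx_2/n)$, multiplied by $\sin(\pi x_3/n)$ if $d=3$. The one-dimensional wavenumbers
$$
\xi_j=\big(\kappa^2-\pi^2(j^2+d-2)/n^2\big)^{1/2}
$$
are $C/n$-dense in a fixed neighbourhood of $\kappa_*$. By Lemmas 3.9 and 3.11, the numbers $\tilde\lambda(\pi l/n,\xi_j)$, with $l\ge1$ and argument near $(0,\kappa_*)$, are eigenvalues of $I+S^\infty$ with orthogonal eigenfunctions.

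We approximate a target $z$ in two stages, as Bambah and Chowla [2] did for sums of two squares. The function $\tilde\lambda(0,\cdot)$ is smooth and decreases strictly through $0$ at $\kappa_*$. So for $|z|\le c$, with $c$ small, there is $j$ with $0\le z-\tilde\lambda(0,\xi_j)\le C/n$. Near $(0,\kappa_*)$,
$$
\tilde\lambda(\theta,\xi)-\tilde\lambda(0,\xi)\ge\sigma_2(1-\cos\theta),\qquad|\partial_\theta\tilde\lambda|\le C|\theta| .
$$
Thus $\tilde\lambda(\theta,\xi_j)=z$ for some $\theta\in[0,Cn^{-1/2}]$. Moving $\theta$ to the nearest $\pi l/n$ with $l\ge1$ changes the value by at most $Cn^{-3/2}$. The eigenvalues are therefore $Cn^{-3/2}$-dense in $[-c,c]$, and Lemma 3.7 applies.

*Part (iii).* By (3.3), $G_\theta$ is a trigonometric polynomial in $\theta$ with bounded coefficients, so $\lambda(\cdot,\kappa)$ is Lipschitz. By reflection it is even in each variable, and by (3.4) it takes a negative value on $[0,\pi]^d$.

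At $\theta=(\pi,\dots,\pi)$ the function $\Pi_\theta v$ is antiperiodic in every variable, so $\int_Y|\nabla\Pi_\theta v|^2\ge d\pi^2\int_Y|\Pi_\theta v|^2$. As $\kappa^2<d\pi^2$, we have $\lambda\ge1$ there.

The range of $\lambda(\cdot,\kappa)$ thus contains some $[-c,c]$ with $0<c\le1/2$. Its values at the points $\pi l/n$ are $C/n$-dense in this interval. Lemmas 3.9 and 3.7 give the claim.

*Part (iv).* We may assume $\eta_0:=nH_0\le1$, since otherwise the bound is trivial. We first bound the regularity of the negative modes of the continuous problem.

If $(I+G_\theta)v=\lambda v$ with $\lambda\le0$, then
$$
-\Delta\big((1-\lambda)v+\Pi_\theta v\big)=\kappa^2\big((1-\lambda)v+\Pi_\theta v\big)\quad\text{in }Q.
$$
The operator on the left is coercive on $H_0^1(Q)$. For $|t|\le1/4$ it is also bounded from $\widetilde H^{1+t}(Q)$, the functions in $H^{1+t}(\mathbb R^d)$ supported in $\overline Q$, to $H^{t-1}(Q)$. These bounds are uniform in $\theta$ and $\lambda$, because $|\lambda|\le C$.

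We now use Shneiberg's lemma [18]; see [1] for the quantitative form. It states that an operator bounded between two complex interpolation scales, and invertible at an interior point, is uniformly invertible on a neighbourhood of that point that depends only on the bounds. Hence $\|v\|_{H^{1+t}}\le C\|v\|$ for some fixed $t>0$.

The number of such eigenvalues is bounded uniformly in $\theta$. Indeed, by (3.3) it is at most the number of $\alpha\in\mathbb Z^d$ with $|\theta+2\pi\alpha|<\kappa$. So the same regularity estimate holds on the span of their eigenfunctions.

The expansion (3.5) reduces the continuous version of $G$ to the operators $G_\theta$. Bloch waves with different $\theta$ are orthogonal in every Sobolev space on the torus. Therefore every $\mathbf v$ in the negative spectral subspace of the continuous $I+G$ satisfies
$$
\|E\mathbf v\|_{H^{1+t}}\le C|\mathbf v|,
$$
where $E\mathbf v$ is extended oddly to the torus and $C$ is independent of $n$.

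Split the sine series of $E\mathbf v$ at frequency $1/\eta_0$. The high part has norm at most $C\eta_0^t|\mathbf v|$. The low part has $H^2$ norm at most $C\eta_0^{t-1}|\mathbf v|$, and we interpolate it on the coarse mesh, whose rescaled width is $\eta_0$. This gives $\operatorname{dist}(E\mathbf v,V_0)\le C\eta_0^t|\mathbf v|$.

By (2.2), the discrete $I+G$ is a Rayleigh–Ritz approximation of the continuous one. The essential spectrum of the latter lies in $[1,\infty)$, since $G$ is a compact perturbation of a non-negative operator. Eigenvalues below $1$ and their eigenspaces therefore converge as $h\to0$. The eigenvalues found in part (iii) are among them, because $E\mathcal R$ and $\mathcal RE$ have the same non-zero eigenvalues.

For $h<h_0(n)$, Proposition 3.8 thus applies with $g=C/n$ and $\eta=C\eta_0^t+1/n$. Since $\eta_0=kH_0/\kappa$, this proves (iv) with $\gamma=t/2$. ∎

### 4.3 Proof of Theorem 3.3

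*Step 1 (Explicit eigenvalues).* After rescaling, the intervals $I_i$ have integer endpoints and cover almost every point of $(0,n)$ exactly twice. Let $\chi=\sin(\pi jx_2)$, multiplied by $\sin(\pi x_3)$ if $d=3$. It vanishes on the transverse faces of every patch, so (3.2) applies on each of them.

Put
$$
w=2^{d-1},\qquad R^2=\kappa^2/\pi^2-(d-2),\qquad t(x)=\sqrt{R^2-x^2}.
$$
On functions $f\otimes\chi$, the operator $S^\infty$ acts as $w$ times the one-dimensional operator at $\xi=\pi t(j)$. Non-resonance gives $\sin2\xi\ne0$. By Lemmas 3.9 and 3.11(iii), those of the numbers
$$
\lambda_{l,j}=1+w-w\,\frac{\cos(\pi l/n)}{\cos(\pi t(j))},\qquad1\le l<n,\quad1\le j<R,
$$
that differ from $1$ are eigenvalues of $I+S^\infty$, with orthogonal eigenfunctions.

*Step 2 (Reduction to a lattice problem).* Fix $|z|\le1/4$ and let $\omega=w/(1+w-z)\in[0.6,0.9]$. The numbers
$$
\varphi_l=\pi^{-1}\arccos\big(\omega\cos(\pi l/n)\big),\qquad l=0,\dots,n,
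$$
increase from below $0.3$ to above $0.7$ in steps of at most $1/n$.

Suppose that $l\ge1$, that $\varphi_l\le0.46$, and that $e:=\operatorname{dist}(t(j)-\varphi_l,\mathbb Z)\le0.01$. Then $|\cos\pi t(j)|$ is at least $\cos(0.47\pi)$ and differs from $\omega\cos(\pi l/n)$ by at most $\pi e$. So one of $\lambda_{l,j}$ and $\lambda_{n-l,j}$ lies within $Ce$ of $z$.

*Step 3 (Choice of $l$ and $j$).* The function $\Phi(x)=t(x)+x/10$ has its maximum at $x_*=R/\sqrt{101}$, and $1/R\le-\Phi''\le2/R$ on $[0,R/2]$. Choose $j_0\in\{0,\dots,9\}$ so that the fractional part $\varphi_*$ of $\Phi(x_*)-j_0/10$ lies in $[0.35,0.45]$. Since $n\ge20$, there is $l\ge1$ with $0\le\varphi_*-\varphi_l\le1/n$.

For large $R$ there is $x\in[x_*,x_*+\sqrt{2R/n}]$ with $\Phi(x_*)-\Phi(x)=\varphi_*-\varphi_l$. Take the integer $j\in[x,x+10)$ with $j\equiv j_0\pmod{10}$. Then $t(j)-\varphi_l\equiv\Phi(j)-\Phi(x)\pmod1$, so
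$$
e\le\frac{20}R\big(\sqrt{2R/n}+10\big).
$$

If $n\le R$, this gives $e\le C(nR)^{-1/2}$. If $n>R$ and $R$ is large, the fractional part of $t(j)$ lies in $[0.33,0.455]$. We then keep $j$ and choose $l$ again to get $e\le1/n$. In both cases the conditions of Step 2 hold when $\kappa_1$ is large enough, and
$$
e\le C\min\{n^{-1},(nR)^{-1/2}\}.
$$
Since $nR\ge k/4$, the eigenvalues are $C\min\{n^{-1},k^{-1/2}\}$-dense in $[-\frac14,\frac14]$. Lemma 3.7 completes the proof. ∎

### 4.4 Proof of Theorem 3.4

*Part (i).* We ignore the finitely many $k$ at which $T$ is undefined or singular. Let $M=(1+\Lambda)/\varepsilon$, so that $|\mathbf v|^2\le\hat a(\mathbf v)\le M|\mathbf v|^2$.

The eigenvalues of $\hat b$ relative to $\hat a$ are $1-k^2/\nu_j$. By the min–max principle (Ostrowski's theorem [15, Theorem 4.5.9]), the eigenvalues of $I+G$ are
$$
\lambda_j=\vartheta_j(1-k^2/\nu_j),\qquad1\le\vartheta_j\le M .
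$$
Let $J=\#\{j:\nu_j<2K^2\}$, so that $\lambda_j\in[\frac12,M]$ for $j>J$. By [16], the $j$-th Dirichlet eigenvalue of $-\Delta$ on an open set $D$ is at least $c_d(j/|D|)^{2/d}$. Together with $A\ge I$ and (2.1), this gives $J\le C(\Lambda)|\Omega|K^d$.

For an integer $m\ge0$ set
$$
p(x)=(1-x)\tilde p(x),\qquad\tilde p(x)=(1-x/M)^m\prod_{j\le J}(1-x/\lambda_j).
$$
Then $p(T)=-E\,\tilde p(I+G)\,\mathcal R$, and (2.3) gives
$$
\|p(T)\|\le\frac{2\Lambda}\varepsilon\,e^{-m/(2M)}\prod_{j\le J}\Big(1+\frac M{|\lambda_j|}\Big).
$$
For $j\le J$ we have $|\lambda_j|\ge|k-\sqrt{\nu_j}|/(\sqrt2K)$. Therefore
$$
\operatorname{It}(T)\le2+J+2M\log\frac{4\Lambda}\varepsilon+2M\sum_{j\le J}\log\Big(1+\frac{\sqrt2MK}{|k-\sqrt{\nu_j}|}\Big).
$$
The mean over $k\in(0,K)$ of each term in the sum is bounded in terms of $M$ alone. This proves (i).

*Part (ii).* Rescale to $(0,n)^d$ and divide this domain into unit cubes. Cover the $j$-th cube by translates of the two boxes
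$$
(0,t_j)\times(0,1)^{d-1},\qquad(1-t_j,1)\times(0,1)^{d-1},
$$
where $t_1,\dots,t_{n^d}$ are equispaced in $[\frac58-c_1,\frac58+c_1]$. Take meshes that resolve these boxes, and obtain the subdomains by adding one layer of elements to each box. Let $S^\infty$ refer to the boxes before this extension.

Put $\xi^2=\kappa^2-(d-1)\pi^2$ and consider a cube with parameter $t$. Let $\phi_1$ be the Dirichlet Green's function of $(0,t)$ with source at $1-t$, extended by zero, and let $\phi_2(x)=\phi_1(1-x)$. On $(0,1)$,
$$
-\phi_1''-\xi^2\phi_1=\delta_{1-t}-\sigma\delta_t,\qquad\sigma=\frac{\sin\xi(1-t)}{\sin\xi t}.
$$
The two local solves map $\phi_1$ to $\phi_1$ and $-\sigma\phi_2$, and act symmetrically on $\phi_2$. The local solves in other cubes annihilate functions supported in this one. By (3.2), the function $(\phi_1+\phi_2)(x_1)\prod_{i\ge2}\sin\pi x_i$, extended by zero outside the cube, is an eigenfunction of $I+S^\infty$ with eigenvalue $2-\sigma$. Different cubes give orthogonal eigenfunctions.

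At $(t,\xi)=(5/8,4\pi/3)$ we have
$$
2-\sigma=0,\qquad \partial_t(2-\sigma)=\frac{\xi\sin\xi}{\sin^2\xi t}\ne0 .
$$
Set $\kappa_0^2=\pi^2(16/9+d-1)$. Choose $c_1$ small, and then $c$ small. For every $\kappa\in[(1-c)\kappa_0,\kappa_0]$, the $n^d$ eigenvalues are then $Cn^{-d}$-dense in $[-c,c]$. Lemma 3.7 gives $\operatorname{It}(T)\ge cK^d$ on this whole range for small $h$, after decreasing $c$.

For $t=5/8$ the first eigenvalue of each box is $\pi^2(64/25+d-1)>\kappa_0^2/0.83$. Hence $K^2\le0.9\mu_1$ when $c_1$ and $h$ are small. The bounds on $N$, $\Lambda$ and $H$ hold by construction for small $h$. ∎

## 5. Conclusion and discussion

The condition $H\lesssim k^{-1}$ cannot be removed from the convergence theory of two-level additive Schwarz. Under Assumption 2.2, robustness is guaranteed up to the first spurious resonance. On slabs and boxes with fixed relative overlap, it is lost strictly before the local problems lose coercivity. Beyond that point, the full coarse space selected by the hypothesis of [7] gives polynomially growing iteration counts in the ranges of Theorems 3.2–3.4.

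The results concern the unweighted additive method with Dirichlet local problems, worst-case right-hand sides and the $k$-weighted norm. They do not conflict with the experiments in [7], which use minimal overlap, a fixed source and thresholds $\tau<1$.

Two questions remain open. For vertex patches we have not treated the bounded range $\kappa_{\rm loc}\le\kappa<\kappa_1$, where windows of robustness might exist. We also do not know whether the order $k^d$ is attained by uniform decompositions.
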